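# Learning to Order from Fast and Slow Suppliers: Minimax Regret against the Optimal Dual-Sourcing Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dual sourcing, a firm replenishes one product from a cheap, slow supplier and an expensive, fast one. The optimal policy depends on every outstanding order, and learning algorithms for this problem have been compared with two-parameter heuristics. We determine the minimax regret against the optimal policy, for any number of suppliers, any lead times and arbitrary i.i.d. demand in $[0,1]$. With holding cost $h$ and backlog cost $b\ge h$, the regret over a long horizon $T$ is $\tilde\Theta(\sqrt{h\kappa T})$. Here $\kappa=\min_j(c_j+b\ell_j)$, where $c_j$ and $\ell_j$ are the price premium and lead time of supplier $j$. The leading term therefore stays bounded as the slow lead time grows, although that lead time sets the dimension of the state. The proof uses the fact that the optimal cost is a sublinear functional of the one-period demand.

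## 1 Introduction

In inventory control, a decision maker places orders, waits for them to arrive, and pays for surplus and shortage in the meantime. With one supplier and backlogged demand, outstanding orders matter only through their sum, and the optimal policy is described by one number. Many firms, however, buy the same product through a slow, cheap channel and a fast, costly one. Once the lead times differ by more than one period, the optimal policy depends on the whole vector of outstanding orders (Whittemore and Saunders, 1977).

With unknown demand, this is a reinforcement learning problem with delayed actions and a continuous state whose dimension grows with the delay. We ask how much regret is needed to match the optimal policy, and how that regret depends on the lead times.

**Why existing analyses fall short.** Tang et al. (2024) obtain $\tilde O(\sqrt T)$ regret against the best dual-index policy. Chen and Shi (2025) obtain it against the best tailored base-surge policy. Neither class contains an optimal policy in general, so these guarantees allow linear regret against the optimum.

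A generic model-based analysis multiplies the estimation error by the slope of the value function. That slope grows with the slow lead time $L$. For example, under constant demand with a full pipeline, a surplus unit stays in stock until a reduced order arrives $L$ periods later. Such an analysis cannot give a leading term below $L\sqrt T$.

**Our results.** We treat any number of suppliers. The demand need not have a density, a finite support, or a mean or variance bounded away from zero.

- We give an algorithm with regret $\tilde O(\sqrt{h\kappa T}+(b/h)\kappa L^{3/2})$ against the optimal policy (Theorem 4.1). A variant has regret $\tilde O(\sqrt T+L)$ when the costs and the fast lead time are fixed.
- For every configuration of suppliers, we prove a lower bound of $\tilde\Omega(\sqrt{h\kappa T})$ (Theorem 4.3). All prices and lead times thus enter the minimax rate through $\kappa$, the cheapest cost of supplying a unit after it has been demanded.

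To our knowledge, these are the first regret bounds against the optimal dual-sourcing policy for general demand along a single trajectory. They are statistical results: the algorithm solves $O(\log T)$ dynamic programs exactly, and we do not claim that it runs in time polynomial in $L$.

### 1.1 Related Work

For known demand, Fukuda (1964) solved dual sourcing with consecutive lead times. Heuristics for the general case include dual-index policies (Veeraraghavan and Scheller-Wolf, 2008) and tailored base-surge policies (Allon and Van Mieghem, 2010). The latter become optimal as the slow lead time tends to infinity (Xin and Goldberg, 2018). Tong and Xu (2026) give recent approximation guarantees under continuous review.

The closest learning results are those of Tang et al. (2024) and Chen and Shi (2025). For one supplier and lost sales, Agrawal and Jia (2022) obtain $\tilde O(L\sqrt T)$ regret against base-stock policies. Han et al. (2026) use biased sample-average models for censored demand. In our setting unmet demand is backlogged, so demand is fully observed. Wan et al. (2024) compete with optimal policies in episodic problems with exogenous inputs, with bounds that grow with the episode length and the number of input values.

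Our proof uses several known tools. We plan on a state augmented by pending actions while estimating only the one-step randomness, as Chen et al. (2023) do for delayed observations. The benefit of pooling inventories goes back to Eppen (1979), and comparison of value functions under stochastic orders is developed by Müller (1997). We also use the queueing bound of Kingman (1962) and online gradient descent (Zinkevich, 2003), run in interleaved copies to handle delay (Weinberger and Ordentlich, 2002).

### 1.2 Preliminaries

For a bounded random variable $X$ with quantile function $Q_X$, define
$$G_X(u)=\int_0^uQ_X(v)\,dv,\qquad C_X(u)=u\,\mathbb EX-G_X(u),\qquad u\in[0,1].$$
The function $G_X$ is convex, and $C_X$ is concave and nonnegative. Every convex Lipschitz $G$ with $G(0)=0$ equals $G_X$ for $X=G'(U)$, where $U$ is uniform on $[0,1]$. For variables built in this way from the same $U$, we have $G_{X+Y}=G_X+G_Y$. If $X\in[0,1]$, then
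$$C_X(u)=\min_{x\in[0,1]}\mathbb E\big[u(X-x)^++(1-u)(x-X)^+\big].\tag{1}$$

We use the standard characterization of second-order dominance (Shaked and Shanthikumar, 2007, Section 4.A):
$$G_X\ge G_Y\quad\Longleftrightarrow\quad\mathbb E\varphi(X)\le\mathbb E\varphi(Y)\ \text{ for all convex nonincreasing }\varphi.\tag{2}$$

**Notation.** We write $x^+=\max(x,0)$ and $x^-=(-x)^+$. Throughout, $T\ge3$ and $\iota=\log T$. The letter $K$ denotes an absolute constant that may change between statements, and $x\lesssim y$ means $x\le Ky$.

## 2 Problem Formulation

There are $J\ge1$ suppliers. At the end of each period $t\ge0$, the agent orders $q_t^j\ge0$ units from supplier $j$. They arrive at the start of period $t+\ell_j$. Thus $\ell_j=1$ is what is often called zero lead time. The system starts empty, and the net inventory evolves as
$$I_t=I_{t-1}+\sum_jq^j_{t-\ell_j}-D_t .$$
The agent observes the demand $D_t$ and pays
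$$\mathrm{cost}_t=\sum_jc_jq^j_{t-\ell_j}+hI_t^++bI_t^- .$$
Policies may be randomized and may depend on the whole past.

**Assumption 2.1.** The demands are i.i.d. copies of $D\in[0,1]$, whose law is unknown. The costs satisfy $0<h\le b$ and $0=c_1\le c_j$. The lead times are integers with $L=\ell_1>\dots>\ell_J\ge1$.

The conditions on suppliers are normalizations. A supplier that is neither faster nor cheaper than another can be deleted. Subtracting the lowest price from all prices amounts to valuing terminal net inventory at that price.

Let $\mu=\mathbb ED$. The optimal long-run cost and the regret are
$$\rho^*=\liminf_{N\to\infty}\frac1N\inf_\pi\mathbb E^\pi\sum_{t=1}^N\mathrm{cost}_t,\qquad \mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\mathrm{cost}_t-T\rho^* .$$
The infimum ranges over all policies that know the demand law.

To *make a unit to order* is to backlog it and immediately order it from a supplier attaining
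$$\kappa=\min_j\,(c_j+b\ell_j).$$
This costs $\kappa$. Hence $\rho^*\le\kappa\mu$. Note also that $h\le b\le\kappa\le bL$.

## 3 Construction of the Augmented Planning Problem

### 3.1 Ledgers and Buffers

We may split demands and orders among several virtual inventories, which we call *ledgers*. The true net inventory is the sum of their net inventories. Since $x\mapsto hx^++bx^-$ is subadditive, the true cost is at most the sum of the ledger costs.

A *buffer* is a ledger that follows a base-surge rule. It receives a delivery $a_t\ge0$ from supplier 1, faces a demand $Z_t$, and makes any shortfall to order. Its stock is
$$B_t=(B_{t-1}+a_t-Z_t)^+,\qquad B_0=0 .$$
Its shortfalls in periods $1,\dots,H$ sum to $B_H+\sum_t(Z_t-a_t)$. The cost arising from these periods is therefore at most
$$h\sum_{t=1}^HB_t+\kappa B_H+\kappa\sum_{t=1}^H(Z_t-a_t).\tag{3}$$

### 3.2 The Block Problem

Fix $H\ge1$ and $\Lambda\ge bL$. A *block* starts empty and consists of periods $1-L,\dots,H+L$. In periods $1,\dots,H$ the demands are i.i.d. copies of a bounded variable $X$, which may take negative values. In the other periods demand is zero. Orders may be placed at the ends of periods $1-L,\dots,H$, and there is a terminal charge $\Lambda|I_{H+L}|$. Let $W(X)$ be the optimal expected cost of the block.

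We augment the net inventory with all outstanding orders to obtain a Markov state. By backward induction, the optimal cost-to-go is a convex Lipschitz function of this state. The terminal charge ensures that optimal orders exist. The *$X$-policy* places the optimal order of least norm.

Along a run of the $X$-policy, let $f_t(x)$ be the cost of period $t$ plus the optimal cost-to-go when the demand in period $t$ is $x$. This function is known before period $t$. Telescoping the Bellman equation shows that, on any demand sequence $x_1,\dots,x_H$,
$$\text{block cost of the $X$-policy}=W(X)+\sum_{t=1}^H\big(f_t(x_t)-\mathbb E_Xf_t(X)\big).\tag{4}$$

**Proposition 3.1.** Let $X$ and $Y$ be bounded, with any joint law.

1. $W(X+Y)\le W(X)+W(Y)$, and $W(\lambda X)=\lambda W(X)$ for $\lambda\ge0$.
2. The function $f_t(x)-\kappa x$ is convex and nonincreasing.
3. If $G_X\ge G_Y$, then $W(X)\le W(Y)+\kappa H(\mathbb EX-\mathbb EY)$.

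These properties compare optimal costs without describing an optimal policy. The next two propositions control boundary effects. Put
$$M=L+\lceil bL/h\rceil,\qquad\text{so that}\qquad 2L\le M\le3bL/h .$$
The *position* is the net inventory plus all outstanding orders.

**Proposition 3.2.** Let $X\in[0,1]$, $\mathbb EX>0$ and $\Lambda=2h(M+1)/\mathbb EX$. On every nonnegative demand sequence, the position of the $X$-policy is at most $M$, and each $f_t$ is $2\Lambda$-Lipschitz on $[0,1]$.

**Proposition 3.3.** $W(D)\le(H+5\Lambda/h)\rho^*$.

Finally, the saving over making everything to order is limited by the demand outside its rare upper tail.

**Proposition 3.4.** With $\theta=h/(3\kappa)$, we have $\rho^*\ge\kappa\mu-3\kappa\,G_D(1-\theta)$.

Appendix A contains the four proofs.

## 4 Learning with Multiple Suppliers and Regret Analysis

Algorithm 1 plans for a model $\tilde D$ that is slightly more variable than the data and has a slightly smaller mean. For some unknown small $s^*$, the scaled demand $(1-s^*)D$ has the same mean as $\tilde D$ and is less variable. The planner's value is then an upper bound on its cost under that demand. The algorithm competes with $s^*$ by gradient descent and sends the remaining share of demand to a buffer.

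---

**Algorithm 1: Pessimistic planning with a buffer**

Make the demand of period 1 to order. For epochs $k=0,1,\dots$, until $T$ periods have elapsed:

1. Let $n=2^k$, and let $H$ be the smaller of $n$ and the number of periods left. Let $\hat\mu$ and $\hat C$ be the mean and the curve (1) of the empirical law of $D_1,\dots,D_n$. Set
$$\epsilon=5\sqrt{\iota/n},\qquad\gamma=h\iota/\kappa,\qquad\delta=\epsilon\sqrt\gamma .$$

2. If $\hat\mu\le\max\{\delta,400\epsilon^2\}$, make all demand to order for $H$ periods and end the epoch.

3. Set $\eta=\epsilon/\sqrt{\hat\mu}$, $\tilde\mu=(1-\eta)^3\hat\mu$ and $\Lambda=2h(M+1)/\tilde\mu$. Define $\tilde D$ by $G_{\tilde D}(u)=u\tilde\mu-\tilde C(u)$, where
$$\tilde C(u)=\min\Big\{u\tilde\mu,\ (1-u)(1-\tilde\mu),\ \big(\hat C(u)^{1/2}+\epsilon\big)^2\Big\}.$$

4. If $\hat\mu<\gamma$, call the epoch *sparse* and set $y=\alpha=0$. Otherwise call it *dense* and set
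$$y=(1-\eta)^2\hat\mu-\tfrac12\sqrt{\gamma\hat\mu},\qquad\alpha=\frac\eta\Lambda\sqrt{\frac L{n\hat\mu}} .$$

5. Label the next $H+2L$ periods $1-L,\dots,H+L$. Make all demand outside periods $1,\dots,H$ to order. Set $s_1=\dots=s_L=\eta$. For $1\le t\le H$:
   - The *planner* ledger, which runs the $\tilde D$-policy throughout the block, faces demand $(1-s_t)D_t$.
   - A buffer faces demand $s_tD_t$ and receives $s_ty$, ordered at the end of period $t-L$.
   - Let $s_{t+L}$ be the projection of $s_t-\alpha g_t'$ onto $[\eta,5\eta]$, where $g_t'$ is a subgradient at $s_t$ of $g_t(s)=f_t((1-s)D_t)$.

6. Make the planner's remaining backlog to order. Serve further demand from the stock left in the two ledgers until it runs out, and make the last shortfall to order.

---

Step 3 is well defined. The function $\tilde C$ is concave and vanishes at $0$ and $1$. Its first two terms force the slopes of $G_{\tilde D}$ into $[0,1]$. Thus $\tilde D\in[0,1]$ and $\mathbb E\tilde D=\tilde\mu$. Step 2 ensures $\eta<1/20$, which gives $y\ge0$.

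### 4.1 Regret Bound

**Theorem 4.1 (Regret against the optimal policy).** Under Assumption 2.1, Algorithm 1 satisfies
$$\mathrm{Regret}(T)\le K\Big(\sqrt{h\kappa T}\,\iota+\frac bh\,\kappa L^{3/2}\iota^2\Big).$$
If $\alpha$ is set to zero in every epoch, then
$$\mathrm{Regret}(T)\le K\Big(\kappa\sqrt T\,\iota+\frac bh\,\kappa L\,\iota^2\Big).$$

The proof is in Appendix B.2.

**Dependence on the lead times.** With two suppliers, $\kappa=\min\{bL,\ c_2+b\ell_2\}$. The leading term grows as $\sqrt L$ until expediting becomes cheaper than waiting, and is constant afterwards. With one supplier it is $\tilde O(\sqrt{hbLT})$. The number of suppliers does not appear.

**Very long lead times.** For fixed costs and fixed $\ell_2$, the second bound is $\tilde O(\sqrt T+L)$. An additive term of order $L$ cannot be avoided from an empty start when $c_2>0$. Indeed, $D\equiv1$ has $\rho^*=0$, while its first $L-1$ periods cost at least $\min\{c_2,b\}(L-1)$.

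**Proof sketch.** For a given epoch, let $\mathcal E$ be the event
$$|\sqrt{\hat\mu}-\sqrt\mu|\le\epsilon\qquad\text{and}\qquad\sup_u\big|\hat C(u)^{1/2}-C_D(u)^{1/2}\big|\le\epsilon .$$
The main step shows that pessimism costs only $\kappa\delta=5\iota\sqrt{h\kappa/n}$ per period, up to a constant.

**Proposition 4.2.** Suppose $\mathcal E$ holds and the epoch reaches Step 3.

1. The number $s^*=1-\tilde\mu/\mu$ lies in $[\eta,5\eta]$, and $G_{(1-s^*)D}\ge G_{\tilde D}$.
2. $W(\tilde D)\le H\rho^*+K(H\kappa\delta+\kappa M)$.

For part 2, we compare $\tilde D$ with $(1-\lambda)D+Z$, where $Z$ is a signed demand with mean at least $\delta$ and variance $\tilde O(1/n)$. A scaled optimal policy serves $(1-\lambda)D$. A buffer with constant deliveries serves $Z$, at a cost per period that does not depend on $L$. The large slope of the value function appears only in boundary terms and in the regret of gradient descent. The latter runs on an interval of length $O(\eta)$ and contributes a lower-order term.

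### 4.2 Lower Bound on Regret

**Theorem 4.3.** Fix any costs and lead times satisfying Assumption 2.1, and let $T\ge K(\kappa/h)\iota^3$. For every learning algorithm there is a Bernoulli demand law for which
$$\mathrm{Regret}(T)\ge\frac{\sqrt{h\kappa T}}{K\iota^{3/2}} .$$

The proof, in Appendix B.3, finds a demand rate of order $h/\kappa$ at which ordering ahead exactly breaks even. A learner cannot tell on which side of this rate the true demand lies. Together, the two theorems give minimax regret $\tilde\Theta(\sqrt{h\kappa T})$ once $T$ exceeds $b^2\kappa L^3/h^3$ by logarithmic factors.

## 5 Conclusion

We have determined, up to logarithms, the long-horizon minimax regret of inventory control with several suppliers against the optimal policy. The rate is $\sqrt{h\kappa T}$. Our analysis uses linear ordering costs and observed demand, and it does not cover fixed ordering costs or censoring. Whether the same rate can be attained in time polynomial in the lead time remains open.

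## A Omitted Proofs in Section 3

### A.1 Proof of Proposition 3.1

*Part 1.* Scaling all orders gives homogeneity. For subadditivity, split each observed demand by sampling $(X,Y)$ from its conditional law given $X+Y$. The resulting pairs are i.i.d. Run the $X$-policy and the $Y$-policy in two ledgers. The running costs and the terminal charge are subadditive, so the expected cost is at most $W(X)+W(Y)$.

*Part 2.* The next state is affine in the demand, so $f_t$ is convex. If the demand is $x+\nu$ with $\nu>0$, make $\nu$ units to order and otherwise act as for demand $x$. This gives $f_t(x+\nu)\le f_t(x)+\kappa\nu$.

*Part 3.* Run the $Y$-policy on demands distributed as $X$. By part 2 and (2),
$$\mathbb E_Xf_t(X)-\mathbb E_Yf_t(Y)\le\kappa(\mathbb EX-\mathbb EY).$$
Taking expectations in (4) proves the claim. ∎

### A.2 Proof of Proposition 3.2

**Position.** Suppose an optimal decision at the end of period $t$ includes a positive order and leaves a position $P>M$. Reduce that order by some $\nu\in(0,P-M]$ and copy all later orders. If $t+M<H+L$, also order $\nu$ from supplier 1 to arrive in period $t+M+1$.

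The change costs at most $b\nu$ in each of periods $t+1,\dots,t+L-1$. In any block period $t+i$ with $L\le i\le M$, the new net inventory is at least $P-\nu-i\ge0$, so the change saves $h\nu$.

If $t+M<H+L$, these savings total $h\nu(M-L+1)>bL\nu$. Otherwise the terminal charge falls by $\Lambda\nu\ge bL\nu$. Both cases contradict optimality. Nonnegative demand cannot raise the position, so the position never exceeds $M$.

**Slope.** The slope of $f_t$ is at most $\kappa\le\Lambda$. For the other direction, let $0\le x-\nu<x\le1$. After demand $x-\nu$, copy the optimal continuation for demand $x$, but cancel the first $\nu$ units that it orders. Let $\tau$, possibly infinite, be the period in which the cancellation is completed.

The new net inventory exceeds the old one by an amount in $[0,\nu]$, and the two agree from period $\tau+L$ on. A period costs more only if the inventories differ and the new one is positive. The increase is then at most $h\nu$.

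For $t\le i\le\min(\tau,H)$, the new net inventory in period $i$ is at most $M-(X_{t+1}+\dots+X_i)$. By Lemma C.2, it is positive in at most $(M+1)/\mathbb EX$ such periods in expectation. At most $2L$ other periods contribute: those strictly between $\tau$ and $\tau+L$, and those after $H$. Including the terminal charge,
$$f_t(x-\nu)-f_t(x)\le\nu\Big(\frac{h(M+1)}{\mathbb EX}+2hL+\Lambda\Big)\le2\Lambda\nu .\qquad∎$$

### A.3 Proof of Proposition 3.3

Take an $N$-period policy with finite expected total cost $R_N$, and draw $t_0$ uniformly from $\{1,\dots,N-H\}$. Before the block starts, simulate the first $t_0$ periods on synthetic demands. Identify simulated period $t_0+t$ with block period $t$, and continue the simulation on the block's demands. Here $I$ denotes the simulated net inventory.

Copy the simulated orders that arrive in block periods $1,\dots,H$. All of them can be placed in time. We adjust for the initial inventory as follows.

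- If $I_{t_0}\ge0$, also order $I_{t_0}$ from supplier 1 to arrive in period 1. The two net inventories then agree.
- If $I_{t_0}<0$, cancel the first $I_{t_0}^-$ copied units. The block's net inventory exceeds the simulated one by an amount in $[0,I_{t_0}^-]$. It is nonpositive until the cancellation is completed, and the two agree $L$ periods later. The extra cost is at most $hLI_{t_0}^-$.

After period $H$, make any backlog to order and hold any stock. This costs at most $\max\{\kappa,hL+\Lambda\}\le2\Lambda$ per unit. The block cost is therefore at most
$$\sum_{t=1}^H\mathrm{cost}_{t_0+t}+3\Lambda|I_{t_0}|+2\Lambda|I_{t_0+H}| .$$
Since $h|I_t|\le\mathrm{cost}_t$, its expectation is at most $(H+5\Lambda/h)R_N/(N-H)$. Take the infimum over policies and then the lower limit in $N$. ∎

### A.4 Proof of Proposition 3.4

Lemma C.4 gives $\omega(\theta,h)\ge\frac h2(3\kappa/h-1)\ge\kappa$. Apply Lemma C.5 with $p=\theta$ and $h'=h$, divide by $N$, and let $N\to\infty$. ∎

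## B Omitted Proofs in Section 4

### B.1 Proof of Proposition 4.2

Write $G=G_D$, $C=C_D$ and $\tilde G=G_{\tilde D}$. By Step 2 and $\mathcal E$,
$$\epsilon\le\eta<\tfrac1{20},\qquad\delta<\hat\mu,\qquad(1-\eta)^2\hat\mu\le\mu\le(1+\eta)^2\hat\mu .\tag{5}$$
In particular, $\mu$, $\hat\mu$ and $\tilde\mu$ are within a factor of two of each other. We will use $\delta^2\kappa/h=\epsilon^2\iota$ and $\epsilon^2\ge1/T$.

**Valid pessimism.** By (5), $(1-\eta)^5\le\tilde\mu/\mu\le1-\eta$, so $s^*\in[\eta,5\eta]$. The variable $(1-s^*)D$ lies in $[0,1]$ and has mean $\tilde\mu$. Taking $x=0$ and $x=1$ in (1) bounds $C_{(1-s^*)D}$ by the first two terms of $\tilde C$. Moreover,
$$C_{(1-s^*)D}\le C\le(\hat C^{1/2}+\epsilon)^2 .$$
Thus $C_{(1-s^*)D}\le\tilde C$, which proves part 1.

**Three estimates.** First, $\tilde C^{1/2}\le C^{1/2}+2\epsilon$ implies
$$\tilde C-C\le4\epsilon\,\tilde C^{1/2}.\tag{6}$$

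Second, Proposition 3.3 and $\rho^*\le\kappa\mu$ give
$$W(D)\le H\rho^*+K\kappa M.\tag{7}$$

Third, for a bounded variable $Z$,
$$\mathbb EZ\ge\delta\ \text{ and }\ \mathrm{Var}(Z)\lesssim\delta^2\kappa/h\quad\Longrightarrow\quad W(Z)\lesssim H\kappa\delta+\kappa M.\tag{8}$$
To prove (8), use a buffer with constant deliveries $\mathbb EZ-\delta$. Lemma C.3 gives
$$\mathbb EB_t\le\frac{\mathrm{Var}(Z)+\delta^2}{2\delta}\lesssim\frac{\delta\kappa}h .$$
By (3), including the closing periods and the terminal charge,
$$W(Z)\lesssim H\kappa\delta+(\kappa+hL+\Lambda)\,\delta\kappa/h .$$
The last term is $O(\kappa M)$, because $\kappa+hL\le2\Lambda$ and $\Lambda\delta\lesssim hM$.

In both cases below, $D$ and $Z$ are built from the same uniform variable.

**Dense epochs.** Put $a=11\epsilon$ and $v(u)=\min(u,1-u)$. Define $Z$ by
$$\mathbb EZ=\tilde\mu-(1-7\eta)\mu,\qquad C_Z=\min\{v,a\sqrt v\}.$$
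This is a valid definition because $C_Z$ is concave and Lipschitz and vanishes at both endpoints. Its mean satisfies
$$\mathbb EZ\ge2\eta\mu\ge\epsilon\sqrt{\hat\mu}\ge\delta .$$
Since $1/T\le a^2\le1/2$,
$$\mathrm{Var}(Z)=\int_0^1(C_Z')^2=2a^2+\frac{a^2}2\log\frac1{2a^2}\lesssim\epsilon^2\iota .$$
Thus (8) applies.

By (6) and $\tilde C\le\hat\mu$,
$$\tilde C-(1-7\eta)C=(1-7\eta)(\tilde C-C)+7\eta\tilde C\le a\,\tilde C^{1/2}.$$
The left side is also at most $\tilde C$. Since $\tilde C\le v$, it is at most $C_Z$. Hence $\tilde G\ge G_{(1-7\eta)D+Z}$, and the two means agree. Proposition 3.1 yields
$$W(\tilde D)\le(1-7\eta)W(D)+W(Z).$$
Part 2 follows from (7) and (8).

**Sparse epochs.** Put $a=10\epsilon\sqrt{\hat\mu}$, so that $1/T\le a\le10\min(\delta,\epsilon)$. By (5), (6) and $\tilde C(u)\le u\hat\mu$,
$$G(u)-\tilde G(u)\le5\eta\mu u+4\epsilon\sqrt{u\hat\mu}\le a\sqrt u .$$
This difference is also at most $G(u)\le u$. Therefore
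$$\tilde G(u)\ge G(u)-\min\{u,a\sqrt u\}.\tag{9}$$

Let $\theta=h/(3\kappa)$ and $m_0=G(1-\theta)$. If $m_0\le11\delta$, make all demand to order. Proposition 3.4 then gives
$$W(\tilde D)\le H\kappa\mu\le H\rho^*+33H\kappa\delta .$$

Otherwise set $\lambda=11\delta/m_0<1$, and define $Z$ by the convex function
$$G_Z(u)=-\min\{u,a\sqrt u\}+\frac{11\delta}\theta\,(u-1+\theta)^+ .$$
Then $\mathbb EZ=11\delta-a\ge\delta$, and
$$\mathbb EZ^2\lesssim a^2\big(1+\log(1/a)\big)+\delta^2/\theta\lesssim\delta^2\kappa/h .$$
Thus (8) applies.

For $u\ge1-\theta$ we have $\lambda G(u)\ge11\delta$. Together with (9), this gives $\tilde G\ge(1-\lambda)G+G_Z$ on $[0,1]$. By Proposition 3.1, $\tilde\mu\le\mu$ and $\mathbb EZ\ge0$,
$$W(\tilde D)\le(1-\lambda)W(D)+W(Z)+H\lambda\kappa\mu .$$
Proposition 3.4 gives $\lambda\kappa\mu\le\lambda\rho^*+33\kappa\delta$. Part 2 again follows from (7) and (8). ∎

### B.2 Proof of Theorem 4.1

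Epoch $k$ starts after at least $2^k$ periods, so its data are available. There are $O(\iota)$ epochs, and their values of $H$ sum to at most $T$. Each epoch starts at a stopping time. Conditionally on the past, its demands are therefore i.i.d. copies of $D$.

**Confidence event.** The loss in (1) lies in $[0,1]$ and is 1-Lipschitz in each of $u$ and $x$. Apply Lemma C.1, with deviation $\sqrt{7\iota/n}$, to the demand and to this loss on a grid of mesh $1/T$ in $(u,x)$.

Rounding to the grid changes a mean loss by at most $1/T$, and its square root by at most $T^{-1/2}$. Since $\sqrt{7\iota/n}+2T^{-1/2}\le\epsilon$,
$$\mathbb P(\mathcal E^c)\le2\big((T+1)^2+1\big)T^{-7}\le T^{-3}.$$

Fix an epoch, condition on its past, and suppose $\mathcal E$ holds. Costs are nonnegative, so we may let the epoch finish even if it extends beyond period $T$. If it ends at Step 2, then $\mu\lesssim\delta+\epsilon^2$ and its expected cost is $O(n\kappa\delta+\kappa\iota)$. Suppose now that it reaches Step 3.

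**The planner.** By Proposition 4.2(1), Proposition 3.1(2) and (2), the conditional expectation of $g_t(s^*)$ given the periods before $t$ is at most $\mathbb E_{\tilde D}f_t(\tilde D)$. By (4), the planner's expected block cost is at most
$$W(\tilde D)+\mathbb E\sum_{t=1}^H\big(g_t(s_t)-g_t(s^*)\big).\tag{10}$$

If $\alpha=0$, then $s_t=\eta\le s^*$. Since the slope of $f_t$ is at most $\kappa$, the second term of (10) is at most
$$4\kappa\eta\mu n\lesssim n\kappa\epsilon\sqrt{\hat\mu}.$$
This is $O(n\kappa\delta)$ in a sparse epoch, and $O(\kappa\sqrt{n\iota})$ in any epoch.

If $\alpha>0$, convexity and the projection in Step 5 give
$$g_t(s_t)-g_t(s^*)\le\frac{(s_t-s^*)^2-(s_{t+L}-s^*)^2}{2\alpha}+\frac\alpha2(g_t')^2 .$$
Proposition 3.2 gives $|g_t'|\le2\Lambda D_t$. Summing over $t$ and using $\mathbb ED^2\le\mu$, we bound the second term of (10) by
$$\frac{8L\eta^2}\alpha+2\alpha\Lambda^2n\mu\lesssim\Lambda\sqrt{L\iota}\lesssim\kappa M\sqrt L .$$
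The last step uses $\Lambda\lesssim hM/\gamma=\kappa M/\iota$, which holds in a dense epoch.

**The buffer.** In a sparse epoch the buffer holds no stock, and its expected cost is at most $n\kappa\eta\mu\lesssim n\kappa\delta$.

In a dense epoch put $\Delta_t=s_t(D_t-y)$. By (5) and $0\le y\le\mu$, its conditional moments given the past satisfy
$$\frac\delta2\le\mathbb E_{t-1}\Delta_t\le20\epsilon^2+\frac52\delta,\qquad\mathbb E_{t-1}\Delta_t^2\le25\eta^2\mu\le28\epsilon^2 .$$
Lemma C.3 gives
$$\mathbb EB_H^2\lesssim\iota,\qquad h\sum_{t<H}\mathbb EB_t\lesssim\frac{nh\epsilon^2}\delta\le n\kappa\delta .$$
By (3), the buffer's expected cost, including the $L$ closing periods, is $O(n\kappa\delta+\kappa L\iota)$.

**Clearing.** The demand in the opening and closing periods costs at most $2\kappa L$. Let $I$ be the planner's final net inventory. Making its backlog to order costs at most $\Lambda I^-$.

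The stock to be used up in Step 6 is $S=I^++B_H$, and $I^+\le M$. By Lemma C.2, its conditional expected holding cost is at most
$$\frac{hS(S+1)}\mu\le\Lambda I^++\frac{2hB_H(B_H+1)}\mu .$$
The terms $\Lambda I^\pm$ are already counted in (10) as the terminal charge. The last term vanishes in sparse epochs and has expectation $O(h\iota/\gamma)=O(\kappa)$ in dense ones. The final shortfall costs at most $\kappa$.

**Failure of the confidence event.** Proposition 3.2 holds whether or not $\mathcal E$ does. For $x\in[0,1]$, comparing both terms with $f_t(0)$ gives
$$f_t(x)-\mathbb E_{\tilde D}f_t(\tilde D)\le\kappa+2\Lambda\tilde\mu\lesssim\kappa M .$$
Also $W(\tilde D)\le\kappa H$. By (4), the planner always costs $O(\kappa MT)$. The buffer and the leftover stock hold at most $M+T$ units. An epoch therefore always costs $O(\kappa MT^2)$ within the first $T$ periods. Failures of $\mathcal E$ contribute $O(\kappa M)$ to the total expected cost.

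**Summing over epochs.** On $\mathcal E$, the bounds above and Proposition 4.2(2) show that an epoch has conditional expected cost at most
$$H\rho^*+K\big(\iota\sqrt{h\kappa n}+\kappa M\sqrt L+\kappa M\iota\big).$$
Sum over $n=2^k<T$ and use $M\le3bL/h$. This proves the first bound.

If $\alpha=0$ throughout, the term $\kappa M\sqrt L$ is replaced by $\kappa\sqrt{n\iota}$. Since $h\le\kappa$, this proves the second bound. ∎

### B.3 Proof of Theorem 4.3

**Bounding the orders.** Capping each order at $T$ does not increase the cost on any path. Once a capped order arrives, both the original and the capped system have nonnegative net inventory through period $T$, and the capped system holds less. We may therefore assume that orders are capped. At most $T^2$ orders arrive by period $T$, so
$$S:=\sum_{t=1}^TI_t^+\le T^4 .$$

**Hard instances.** We use the function $\omega$ of Lemma C.4. That lemma gives a point $p_0\in[h/(3\kappa),\,h/(\kappa+h)]$ with $\omega(p_0,h)=\kappa$. For an absolute constant $\xi_0\le1/10$ chosen below, set
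$$\xi=\frac{\xi_0}{\sqrt{p_0T\iota}},\qquad p_\pm=\frac{p_0}{1\mp\xi},\qquad h_-=(1-\xi/3)h,\qquad h_+=(1+10\xi)h .$$
The hypothesis on $T$ gives $p_0T\ge\iota$. Hence $\xi\le\xi_0/\iota$, $p_+\le2/3$ and $h_+\le2b$.

By Lemma C.4(1),
$$\omega(p_-,h)\ge\kappa+\frac{h\xi}{2p_0},\qquad\kappa-\frac{h\xi}{p_0}\le\omega(p_+,h)\le\kappa-\frac{h\xi}{2p_0}.\tag{11}$$
Lemma C.4(2) then gives $\omega(p_-,h_-)\ge\kappa$ and $\omega(p_+,h_+)\ge\kappa$.

Let the subscripts $\pm$ refer to Bernoulli$(p_\pm)$ demand, for which $G_D(1-p_\pm)=0$. Changing the holding rate from $h_\pm$ to $h$ adds $(h-h_\pm)S$ to the cost. Lemma C.5 therefore yields
$$\mathbb E_\pm\sum_{t=1}^T\mathrm{cost}_t\ge\kappa p_\pm T-2\kappa+(h-h_\pm)\,\mathbb E_\pm S.\tag{12}$$

**A good policy for $p_+$.** Put $m=\lceil\iota/p_0\rceil$ and $\zeta=(1-p_+)^m\le1/T$. Let $k$ attain the minimum defining $\omega(p_+,h)$. By (14) below, $(1-p_+)^k\ge1/2$, so $k<m$.

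After $L$ initial periods, divide time into cycles of length $2m$. In each cycle, one unit from supplier 1 arrives in the cycle's period $k+1$. It serves the first demand in the first half of the cycle. If there is no such demand, it joins a reserve. The first demand in the second half is served from the reserve when possible. All other demand is made to order.

The unit's expected cost in the first half is at most $\omega(p_+,h)$. With probability $1-\zeta$, it replaces one unit made to order.

At the ends of cycles, the reserve is a birth–death chain started at zero, with up probability $\zeta^2$ and down probability $(1-\zeta)^2$. Its mean is at most the stationary mean $\zeta^2/(1-2\zeta)\le\zeta$. Within a cycle, its mean is at most $2\zeta$. By (11) and $m\le2\iota/p_0$,
$$\rho_+^*\le\kappa p_+-\frac{\kappa(1-\zeta)-\omega(p_+,h)}{2m}+2h\zeta\le\kappa p_+-\frac{h\xi}{8\iota}+\frac{3\kappa}T .$$

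Combining this with (12) and $\rho_-^*\le\kappa p_-$ gives
$$\mathrm{Regret}_-\ge\frac{h\xi}3\,\mathbb E_-S-2\kappa,\qquad\mathrm{Regret}_+\ge\frac{h\xi T}{8\iota}-10h\xi\,\mathbb E_+S-5\kappa.\tag{13}$$

**Change of measure.** Under $p_+$, the log-likelihood ratio of the $T$ demands is a sum of independent terms of size $O(\xi)=O(\xi_0/\iota)$. Its mean and variance are $O(Tp_0\xi^2)=O(\xi_0^2/\iota)$. For small enough $\xi_0$, Bernstein's inequality shows that it exceeds $1$ with probability at most $T^{-4}$. Since $0\le S\le T^4$,
$$\mathbb E_+S\le e\,\mathbb E_-S+1 .$$

Substituting into (13) gives
$$\mathrm{Regret}_++82\,\mathrm{Regret}_-\ge\frac{h\xi T}{8\iota}-170\kappa\ge\frac{\xi_0\sqrt{h\kappa T}}{8\iota^{3/2}}-170\kappa .$$
When $T\ge K(\kappa/h)\iota^3$ with $K$ large enough, the right side is at least half of its first term. One of the two instances therefore has the claimed regret. ∎

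## C Supporting Lemmas

**Lemma C.1.** The average $\hat m$ of $n$ i.i.d. variables in $[0,1]$ with mean $m$ satisfies $\mathbb P(|\sqrt{\hat m}-\sqrt m|\ge x)\le2e^{-nx^2}$.

*Proof.* The probability that $\hat m$ deviates from $m$ to $a$ or beyond is at most $e^{-n\,\mathrm{kl}(a,m)}$ (Hoeffding, 1963). The binary relative entropy satisfies $\mathrm{kl}(a,m)\ge(\sqrt a-\sqrt m)^2$. ∎

**Lemma C.2.** For i.i.d. variables in $[0,1]$ with mean $m>0$, the expected number of terms needed for their sum to reach $z\ge0$ is at most $(z+1)/m$.

*Proof.* The stopped sum is at most $z+1$. Apply Wald's identity. ∎

**Lemma C.3 (Kingman's bound).** Let $B_0=0$ and $B_t=(B_{t-1}-\Delta_t)^+$. Suppose $\mathbb E_{t-1}\Delta_t\ge d>0$ and $\mathbb E_{t-1}\Delta_t^2\le v$. Then
$$\mathbb EB_H^2+2d\sum_{t<H}\mathbb EB_t\le Hv .$$
If the $\Delta_t$ are i.i.d., then $\mathbb EB_t\le v/(2d)$ for every $t$.

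*Proof.* Sum the inequalities $\mathbb EB_t^2\le\mathbb EB_{t-1}^2-2d\,\mathbb EB_{t-1}+v$. In the i.i.d. case, $B_t$ has the law of the maximum of a $t$-step random walk started at zero. Thus $\mathbb EB_t$ is nondecreasing. Divide the first bound by $H$ and let $H\to\infty$. ∎

For the last two lemmas, let $p\in(0,1)$ and $\mathbb P(\Gamma=i)=p(1-p)^i$ for $i\ge0$. For $h'>0$ and integers $k\ge0$, define
$$\psi_k(p,h')=\mathbb E\big[b(k-\Gamma)^++h'(\Gamma-k)^+\big]=b\sum_{i=1}^k\big(1-(1-p)^i\big)+\frac{h'(1-p)^{k+1}}p,$$
and put $\omega(p,h')=\min_{k\ge0}\psi_k(p,h')$. This is the least expected cost of scheduling one delivery for a demand that occurs at the random time $\Gamma$.

**Lemma C.4.**

1. As a function of $1/p$, the value $\omega(p,h)$ is continuous, tends to $0$ as $p\to1$, and has all difference quotients in $[h/2,h]$.
2. For $p\le2/3$, the difference quotients of $h'\mapsto\omega(p,h')$ on $(0,2b]$ lie in $[1/(9p),1/p]$.

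*Proof.* Locally, $\omega$ is a minimum of finitely many smooth functions. It suffices to bound the derivatives of $\psi_k$ at a minimizer $k$. Since $\psi_k-\psi_{k-1}=b-(b+h')(1-p)^k$, every minimizer satisfies
$$x:=(1-p)^k\ge\frac b{b+h'}.\tag{14}$$
Part 2 follows from $\partial_{h'}\psi_k=x(1-p)/p$.

For part 1, differentiation at $h'=h$ gives
$$\frac{\partial\psi_k}{\partial(1/p)}=h-(b+h)\big(1-x(1+kp)\big).$$
We have $x(1+kp)\le1$ and $kp\ge1-x$. Hence
$$0\le1-x(1+kp)\le(1-x)^2\le\frac{h^2}{(b+h)^2}.$$
Since $h\le b$, the derivative lies in $[h/2,h]$. Finally, $0\le\omega\le\psi_0\to0$ as $p\to1$. ∎

**Lemma C.5.** Suppose $0<h'\le2b$ and $\omega(p,h')\ge\kappa$. With holding rate $h'$, every policy has expected $N$-period cost at least
$$N\beta-\frac{2\kappa\mu}p,\qquad\text{where}\qquad\beta=\kappa\mu-\frac{h'}p\,G_D(1-p).$$

*Proof.* We may assume that $\beta\ge0$ and that the expected cost is finite. Write $D_t=Q_D(U_t)$ with independent uniform $U_t$. Let $\mathbb E_t$ condition on $U_1,\dots,U_t$ and on the policy's randomness.

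**A price process.** Set $A_0=0$. Let $A_t=0$ if $U_t>1-p$, and $A_t=A_{t-1}+1$ otherwise. Define
$$a_i=\frac1p\min\big\{b\big((1-p)^{-i}-1\big),\,h'\big\},\qquad\phi_t=\kappa-a_{A_t}.$$
Since $\kappa\le\psi_0\le h'/p$, we have $|\phi_t|\le h'/p$. Since $a_0=0$, we also have $\mathbb E[\phi_tD_t]\ge\beta$.

The identity $(1-p)a_{i+1}=\min\{a_i+b,\,(1-p)h'/p\}$ gives $\phi_t-\mathbb E_t\phi_{t+1}\in[-h',b]$. Consequently,
$$h'I_t^++bI_t^-\ge(\mathbb E_t\phi_{t+1}-\phi_t)\,I_t.\tag{15}$$

Next, $a_i$ is nondecreasing in $i$, so $\mathbb E_ta_{A_{t+\ell}}\ge\mathbb Ea_{\min(\Gamma,\ell)}$. Let $k$ be the largest integer with $b((1-p)^{-k}-1)\le h'$. Direct summation shows that $\mathbb Ea_{\min(\Gamma,\ell)}$ equals $b\ell$ for $\ell\le k$, and equals $\psi_k\ge\kappa$ for $\ell>k$. Therefore
$$\mathbb E_t\phi_{t+\ell_j}\le\kappa-\min\{b\ell_j,\kappa\}\le c_j.\tag{16}$$

**Summation.** Let $R_t$ be the expected cost through period $t$. Sum (15) by parts and substitute the inventory recursion. By (16), the purchase costs cover the terms involving deliveries. This gives
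$$R_t\ge\sum_{i=1}^t\mathbb E[\phi_iD_i]+\mathbb E[\phi_{t+1}I_t]\ge t\beta-\frac{h'}p\,\mathbb E|I_t|\ge t\beta-\frac2p\,(R_t-R_{t-1}),$$
where the last step uses $h'\le2b$.

We now show by induction that $R_t\ge(t-2/p)\beta$. This holds for $t=0$. If $R_t-R_{t-1}\ge\beta$, it follows from the case $t-1$. Otherwise it follows from the last display. Since $\beta\le\kappa\mu$, the lemma is proved. ∎
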